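# Choosing the User Association in Multi-Server Secure Aggregation: Worst-Case Key Rate and Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-server secure aggregation with heterogeneous security constraints, the source key rate depends on which users share a server. We study how far the rate can be lowered by choosing this association, when the $K$ users may be partitioned among any number $U\ge3$ of servers.

Suppose that every user is protected, that there are at most $P$ maximal pairs of security and colluding sets, and that each pair covers at most a fixed fraction $\sigma<1$ of the users. For large $P\le e^{\sqrt K}$, the worst-case key rate under the best association exceeds the size of the largest colluding set by
$$\log_{1/\sigma}\min\{K,P\}+2\sqrt{\log_{1/\sigma}\max\{1,P/K\}}+O(\ln\ln P).$$

We also determine how closely the best association can be approached in polynomial time. For arbitrary constraints, an association that ignores the constraints is within $K/2+O(\sqrt K)$ of optimal, and guaranteeing $(1/2-\varepsilon)K$ is NP-hard. When every user is protected and $P$ is polynomial in $K$, the key rate plus one can be approximated within a factor $(1+o(1))\ln K$. This factor is optimal unless NP has quasi-polynomial-time algorithms. The lower bounds hold for nonlinear schemes with messages of any length.

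## I. Introduction

Federated learning trains a model from updates held by many users. Secure aggregation reveals the sum of these updates while hiding the individual terms [3]. Under information-theoretic security, its main cost is the correlated randomness supplied by a dealer. With one server and $K$ users, this cost is $K-1$ key symbols per input symbol [4].

Li, Zhang, He and Caire [1] study a network in which each of several servers collects messages from its own cluster of users and broadcasts to the other servers. Prescribed sets of inputs must stay hidden from each server, even when it colludes with a prescribed set of users. They express the key rate through a combinatorial parameter $e^*$ in three regimes, and give bounds in a fourth. The clusters are fixed throughout.

One observation in [1] makes the choice of clusters important. A broadcast needs no key if it contains an input that is neither being protected nor known to the colluders. When all inputs are jointly protected, only the cluster sizes matter, and the formula of [2] gives about $2\sqrt K$ for the best equal clusters without collusion. Under heterogeneous constraints, the identities of the users matter too. In Example 2 below, moving one user raises the key rate from $1$ to at least $(K-3)/2$.

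We therefore keep the model of [1] and optimize the association. We ask how small the key rate can be made, and how much of that saving an efficient designer can obtain.

### A. Related Work

Heterogeneous constraints were introduced for one server by Li, Zhao and Sun [5]. Hierarchical networks were studied in [6], [7], and multi-server networks in [1], [2]. All of these fix the topology. Data assignments that reduce the source key have been designed for secure gradient coding [8], which is a different problem. We know of no earlier work that optimizes the association under heterogeneous constraints.

Our Lemmas 1 and 3 concern a fixed association. They restate entropy arguments and generic linear keys from [1], [5] in the form needed here.

The small-$P$ construction in Theorem 1 uses the classical random covering design [9]. Theorem 2 uses the conflict graph of [14] with the color symmetry of Feige and Kilian [13], and a theorem of Holmerin [16]. Theorem 3 follows the plan that Feige, Halldórsson, Kortsarz and Srinivasan [10] used for the domatic number, with Feige's partition systems [11] applied to tuples of neighbors as in [12].

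### B. Summary of Contributions

- For fully protected constraints that leave a fixed fraction of the users free, we determine the worst-case key rate under the best association up to an additive $O(\ln\ln P)$, for large $P\le e^{\sqrt K}$.
- For arbitrary constraints, we show that the best additive guarantee in polynomial time is $(1/2+o(1))K$, unless P = NP. With only two protected users, it is NP-hard to tell key rate $1$ from key rate $(1/4-\varepsilon)K$.
- For fully protected constraints with polynomially many maximal pairs, we show that $\ln K$ is the approximation threshold for the key rate plus one, unless NP has quasi-polynomial-time algorithms.

*Paper Organization:* Section II gives the model and Section III the results. Sections IV–VI prove Theorems 1–3. Section VII proves the security of the schemes, and Section VIII concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $W_S=(W_i)_{i\in S}$. Entropies are in $q$-ary units.

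## II. Problem Formulation

The user set is $\mathcal K=[K]$. An *association* $\mathcal A$ is a partition of $\mathcal K$ into nonempty clusters $\mathcal K_1,\dots,\mathcal K_U$ with $U\ge3$. Server $u$ serves $\mathcal K_u$.

User $i$ holds an input $W_i$, uniform on $\mathbb F_q^L$, and a key $Z_i$. The inputs are independent of each other and of the keys. All keys are functions of a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols. Put $W_\Sigma=\sum_iW_i$.

**Communication protocol.** User $i$ sends its server a function $X_i$ of $(W_i,Z_i)$. Server $u$ broadcasts a function $Y_u$ of $X_{\mathcal K_u}$. Server $k$ thus observes $O_k=(X_{\mathcal K_k},(Y_u)_{u\ne k})$, and we require
$$\text{[Correctness]}\qquad H(W_\Sigma\mid O_k)=0\quad\text{for all }k.\tag{1}$$

**Security model.** A *policy* consists of two families $\mathcal S,\mathcal T$ of subsets of $\mathcal K$, each closed under taking subsets. As in [1], the set of *protected* users $\mathcal E=\bigcup_{S\in\mathcal S}S$ is nonempty, and $|T|\le K-2$ for $T\in\mathcal T$. For all $k$, $S\in\mathcal S$ and $T\in\mathcal T$, we require
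$$\text{[Security]}\qquad I(O_k;W_S\mid W_\Sigma,W_T,Z_T)=0.\tag{2}$$

The policy is *fully protected* if $\mathcal E=\mathcal K$, and *collusion-free* if $\mathcal T=\{\emptyset\}$. An algorithm receives $K$ in unary and the lists of maximal members of $\mathcal S$ and $\mathcal T$. A *maximal pair* consists of one set from each list.

**Performance metrics.** Let $R(\mathcal A)$ be the infimum of $L_{Z_\Sigma}/L$ over all schemes satisfying (1) and (2), with any $L$ and any message lengths. Define
$$R^{\rm opt}=\min_{\mathcal A}R(\mathcal A).$$
The number of servers is part of this minimization. Every message in our schemes has $L$ symbols, which is optimal [1].

### A. Auxiliary Definitions

**Definition 1 (Free Users and Exposed Blocks).** Consider a triple $\tau=(k,S,T)$.

- Its *free users* form the set $C=\mathcal K\setminus(S\cup T)$.
- The *blocks* of server $k$ are the singletons of $\mathcal K_k$ and the clusters $\mathcal K_u$ with $u\ne k$. The view $O_k$ has one message $M_B$ for each block $B$, and $M_B$ is a function of $(W_B,Z_B)$.
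- A block is *exposed* if it lies in $S\cup T$ but not in $T$. The number of exposed blocks is $r(\tau)$.

**Definition 2 (Total Security Input Set).** Following [5], let $\overline{\mathcal S}$ consist of $\mathcal E$ and every user $i$ such that $C=\{i\}$ for some pair $(S,T)$. Put
$$t=\max_{T\in\mathcal T}|T\cap\overline{\mathcal S}|.$$

Neither $\overline{\mathcal S}$ nor $t$ depends on the association. For a fully protected policy, $t$ is the size of the largest colluding set. For disjoint $S$ and $T$, the quantity maximized in the definition of $e^*$ in [1] is $r(\tau)+|T\cap\overline{\mathcal S}|$.

**Example 1.** Let $K=6$, with no collusion and maximal security sets $\{1,2,3\}$ and $\{4,5,6\}$. The association $\{1,2\},\{3,6\},\{4,5\}$ has $\max_\tau r(\tau)=2$. The association $\{1,4\},\{2,5\},\{3,6\}$ has $\max_\tau r(\tau)=1$.

## III. Main Results

Fix $0<\sigma<1$. Let $F_\sigma(K,P)$ be the maximum of $R^{\rm opt}-t$ over the fully protected policies on $K$ users that have at most $P$ maximal pairs and satisfy $|S\cup T|\le\sigma K$ for every pair.

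**Theorem 1.** *There is a constant $P_0(\sigma)$ such that, whenever $P_0\le P\le e^{\sqrt K}$,*
$$F_\sigma(K,P)=\Phi+O(\ln\ln P),\qquad \Phi=\log_{1/\sigma}\min\{K,P\}+2\sqrt{\log_{1/\sigma}\max\{1,P/K\}}.$$
*The implied constant depends only on $\sigma$. The lower bound is attained by collusion-free policies.*

**Remark 1 (Intuitive Explanation of Theorem 1).** A server pays for up to $V$ users of its own and for each other cluster without a free user. A random cluster of size $V$ lacks a free user with probability about $\sigma^V$. The first term of $\Phi$ is the cluster size at which such clusters become rare. When $P>K$, it is cheaper to tolerate a few of them than to remove them all, and this balance gives the square root.

For polynomial $P$, the worst-case excess is thus logarithmic in $K$. With a single server, a collusion-free policy in this class can need rate $\lfloor\sigma K\rfloor$ [5].

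**Theorem 2.** *The following hold.*

1. *For every policy with $K\ge5$, every partition into $\lceil\sqrt K\rceil$ clusters whose sizes differ by at most one satisfies*
$$R(\mathcal A)\le R^{\rm opt}+K/2+2\sqrt K+1.$$
2. *For every $\varepsilon>0$ there is a constant $s$ such that, for policies with $s$ protected users, it is NP-hard to distinguish $R^{\rm opt}<s$ from $R^{\rm opt}\ge(1/2-\varepsilon)K$. Unless P = NP, no polynomial-time algorithm always finds an association with $R(\mathcal A)\le R^{\rm opt}+(1/2-\varepsilon)K$.*
3. *For every $\varepsilon>0$ and policies with two protected users, it is NP-hard to distinguish the case that some three-server association has key rate $1$ from the case $R^{\rm opt}\ge(1/4-\varepsilon)K$.*

**Remark 2 (Intuitive Explanation of Theorem 2).** If a server sees every protected user through exposed blocks, the keys that cancel theirs must be held by the free users. Many disjoint sets of free users then force many independent keys. Avoiding this is a coloring problem.

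The hard policies have $e^*\le s$ under every association. Their large key rates therefore arise in the regime that [1, Theorem 1] does not cover.

**Theorem 3.** *Consider fully protected policies, and let $P$ be the number of maximal pairs.*

1. *A deterministic polynomial-time algorithm finds an association with*
$$R(\mathcal A)+1\le(R^{\rm opt}+1)\big(\ln K+O(1+\sqrt{\ln P})\big).$$
2. *Let $\varepsilon>0$. Unless every problem in NP can be solved in time $\exp((\ln n)^{O(1)})$, no polynomial-time algorithm always finds an association with $R(\mathcal A)\le(1-\varepsilon)(R^{\rm opt}+1)\ln K$. This holds even for collusion-free policies with $P\le2K$.*

## IV. Proof of Theorem 1

In this section, logarithms have base $1/\sigma$ unless stated otherwise, and implied constants may depend on $\sigma$. We take $P_0$ large. Then $K\ge\ln^2P$ is large as well.

### A. Converse and Achievability for Example 1

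Under the first association, server 1 observes $X_1$ and $X_2$. Correctness forces $H(X_1,X_2)\ge2L$, and security makes this pair independent of $(W_1,W_2)$. Hence $H(Z_1,Z_2)\ge2L$.

Under the second association, let $Z_1=Z_2=Z_3=N$ and $Z_4=Z_5=Z_6=-N$ for one uniform symbol $N$. Users add their keys and servers add their messages. Server 1 observes
$$W_1+N,\quad W_4-N,\quad W_2+W_5,\quad W_3+W_6.$$
These four symbols are jointly uniform given the inputs of either security set. The other servers are symmetric, so key rate $1$ suffices.

### B. General Converse Proof

**Lemma 1.** *Fix any scheme and a triple $\tau=(k,S,T)$ with $C\ne\emptyset$.*

1. *$H(Z_S\mid Z_T)\ge r(\tau)L$.*
2. *If $S\setminus T$ is nonempty and each of its users lies in an exposed block, then $H(Z_C\mid Z_T)\ge L$.*
3. *$R(\mathcal A)\ge r(\tau)+|T\cap\overline{\mathcal S}|$. In particular, $R^{\rm opt}\ge t$.*

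*Proof.* Let $\Theta=(W_T,Z_T)$, and let $M$ be the tuple of messages of the exposed blocks. Since $C\neq\emptyset$, the sum $W_\Sigma$ is independent of $(W_S,\Theta)$. With (2), this gives
$$I(M;W_S\mid\Theta)=0.\tag{3}$$

*Part 1.* For an exposed block $B$, pick $i\in B\setminus T$. The variables $(W_j,Z_j)_{j\ne i}$ determine $\Theta$ and the messages of all other blocks. Together with $M_B$, they determine $W_\Sigma$ and hence $W_i$. So $H(M_B\mid(W_j,Z_j)_{j\ne i})\ge L$, and the chain rule gives $H(M\mid\Theta)\ge r(\tau)L$. As $M$ is a function of $(W_S,Z_S,\Theta)$, equation (3) yields
$$r(\tau)L\le H(M\mid\Theta,W_S)\le H(Z_S\mid Z_T).$$

*Part 2.* Put $J=S\setminus T$. Every block that is not exposed lies in $C\cup T$. Therefore $(M,W_C,Z_C,\Theta)$ determines $O_k$, and hence $\sum_{i\in J}W_i$. By (3) and data processing,
$$\begin{aligned}L&\le I(W_J;M,W_C,Z_C\mid\Theta)=I(W_J;W_C,Z_C\mid M,\Theta)\\&\le I(W_J,Z_J;W_C,Z_C\mid\Theta)=I(Z_J;Z_C\mid Z_T)\le H(Z_C\mid Z_T).\end{aligned}$$

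*Part 3.* For $i\in\overline{\mathcal S}\setminus\mathcal E$, take a pair whose only free user is $i$, and apply part 2 at the server of $i$. The colluding set of that pair contains $\mathcal K\setminus(\mathcal E\cup\{i\})$, so
$$H(Z_i\mid Z_{\mathcal K\setminus(\mathcal E\cup\{i\})})\ge L.$$
For $i\in T\cap\mathcal E$, apply part 1 to $(\{i\},T\setminus\{i\})$ at the server of $i$. This gives $H(Z_i\mid Z_{T\setminus\{i\}})\ge L$.

Expanding $H(Z_T)$ with the users outside $\mathcal E$ first, we get $H(Z_T)\ge|T\cap\overline{\mathcal S}|L$. Adding part 1 proves the first claim. Taking $S=\emptyset$ proves the second. ∎

The condition $C\ne\emptyset$ cannot be dropped, although [1, Proposition 1] is stated without it. For three clusters of two users, with all inputs jointly protected and no collusion, $e^*=4$ but the optimal rate is $3$ [2].

**Lemma 2.** *Suppose that $\mathcal S$ has $N$ members such that every set of at most $m$ users lies in one of them. If $K\ge Nm^2$, then $R^{\rm opt}\ge m$.*

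*Proof.* Fix an association. If some cluster has at least $m$ users, let $S$ consist of $m$ of them and let $k$ be their server.

Otherwise there are more than $K/m\ge Nm$ clusters, and each lies in one of the $N$ sets. Some $m$ clusters then lie in the same set. Let $S$ be their union and let $k$ be arbitrary.

In both cases $S\in\mathcal S$, $S\ne\mathcal K$ and $r(k,S,\emptyset)\ge m$. Apply Lemma 1. ∎

We now construct collusion-free policies with $R^{\rm opt}\ge\Phi-O(\ln\ln P)$.

#### 1) The Case $P<32K\ln K$

Put $P_1=\min\{K,P\}$ and $m=\lfloor\log(P_1/\ln^4P_1)\rfloor$. Then $m=\Phi-O(\ln\ln P)$.

Split the users into $m^2$ groups whose sizes differ by at most one. Let $j=\lfloor\sigma m^2\rfloor-1$. Since $m^4\le K$, a union of $j$ groups has at most $j(K/m^2+1)\le\sigma K$ users.

A uniformly random union of $j$ groups contains $m$ given groups with probability at least
$$\left(\frac{j-m}{m^2}\right)^m\ge\left(\sigma-\frac3m\right)^m=\Omega(\sigma^m).$$
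There are at most $m^{2m}$ choices of $m$ groups. By the union bound, some $N=O(\sigma^{-m}m\ln m)$ unions cover all these choices.

Let these unions generate $\mathcal S$. The policy is fully protected, and $Nm^2\le P_1$ by the choice of $m$. Lemma 2 gives $R^{\rm opt}\ge m$.

#### 2) The Case $P\ge32K\ln K$

Put $\theta=\sigma-K^{-1/4}$. In this case only, logarithms have base $1/\theta$. Define
$$\kappa=\log K,\quad g=\log\frac{P}{32K\ln K},\quad m_0=\kappa+2\sqrt g,\quad a=\log(8m_0^4),\quad m=\lfloor m_0-2a-1\rfloor.$$
We have $g\ge0$, $m_0=O(K^{1/4})$ and $m_0=O(\ln P)$. The change of base multiplies each logarithm by $1-O(K^{-1/4})$. Hence $m=\Phi-O(\ln\ln P)$ and $2\le m\le m_0$. Let
$$n_1=\lfloor K/(2m^3)\rfloor\ge K/(4m_0^3).$$

A *pattern* consists of an integer $V\in[m]$ and $x=m-V+1$ batches. Each batch consists of $n_1$ sets of $V$ users, and all these sets are disjoint. A set of users *completes* the pattern if it contains at least one whole member of every batch. There are at most $m(K+1)^K$ patterns.

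*Step 1: one random set.* Include each user independently with probability $\theta$. The resulting set completes a given pattern with probability
$$\pi=\big(1-(1-\theta^V)^{n_1}\big)^x.$$
We claim that $\pi\ge\theta^g/2$.

If $V\le\kappa-a$, then $n_1\theta^V\ge2m_0$. Thus $\pi\ge1-m_0e^{-2m_0}\ge1/2$.

If $V>\kappa-a$, put $y=V-\kappa+2a>a$. Then
$$1-(1-\theta^V)^{n_1}\ge\tfrac12\min\{1,n_1\theta^V\}\ge\theta^y.$$
Moreover $x+y=m+1-\kappa+2a\le2\sqrt g$, so $xy\le g$. Thus $\pi\ge\theta^g$, and the claim follows.

*Step 2: the policy.* Draw $\lceil P/2\rceil$ such sets independently. A given pattern is completed by none of them with probability at most
$$\exp(-P\theta^g/4)=K^{-8K}.$$
By Hoeffding's inequality, each set has more than $\sigma K$ users with probability at most $e^{-2\sqrt K}\le P^{-2}$. So there is an outcome in which every pattern is completed and every set has at most $\sigma K$ users.

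Add $\lceil2/\sigma\rceil$ sets of size at most $\sigma K$ that cover $\mathcal K$. Together, these sets generate a fully protected policy with at most $P$ maximal pairs.

*Step 3: an arbitrary association.* Treat each cluster with fewer than $m$ users as one *piece*. Cut every other cluster into as many disjoint pieces of size $m$ as possible.

The pieces cover at least $K/2$ users. Hence, for some $V\in[m]$, at least $K/(2m^2)\ge xn_1$ pieces have size $V$, where $x=m-V+1$. Arrange $xn_1$ of them into a pattern, and let $S\in\mathcal S$ complete it.

If $V=m$, then $S$ contains $m$ users of one server. If $V<m$, then $S$ contains $x$ whole clusters of size $V$, and the server of any one of them has at least $V+x-1=m$ exposed blocks. Lemma 1 gives $R(\mathcal A)\ge m$ in both cases. ∎

### C. General Achievability Proof

For a triple $\tau$, let $D(\tau)$ be the set of users that lie neither in $T$ nor in an exposed block. It contains $C$.

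**Lemma 3.** *Let $\mathcal E\subseteq\mathcal D\subseteq\mathcal K$ and $\beta\in\{0,1/2\}$. Suppose that for every triple with $C\ne\emptyset$, either $D(\tau)$ meets $\mathcal D$, or $\beta=1/2$ and $|D(\tau)|\ge2$. Then*
$$R(\mathcal A)\le\max_\tau\big(r(\tau)+|T\cap\mathcal D|+\beta|T\setminus\mathcal D|\big).$$

The scheme and its security proof are in Section VII.

The choice $\mathcal D=\overline{\mathcal S}$, $\beta=1/2$ always meets the hypothesis, by Definition 2. Therefore
$$R(\mathcal A)\le t+\tfrac12(K-|\overline{\mathcal S}|)+\max_\tau r(\tau).\tag{4}$$
In particular, suppose that the policy is fully protected, that each cluster has at most $V$ users, and that each maximal pair has at most $x$ clusters inside $S\cup T$. Then
$$R(\mathcal A)\le t+V+x.\tag{5}$$

**Lemma 4.** *Suppose that $|S\cup T|\le\sigma K$ for every pair. Let $V,x\in[K]$ and $U_0=\lfloor K/V\rfloor$. Given $U_0$ disjoint groups of $V$ users, define a violation to be a maximal pair together with $x$ groups inside $S\cup T$. Groups with at most $PU_0^x\sigma^{Vx}$ violations can be found in polynomial time.*

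*Proof.* Order the users uniformly at random and take consecutive groups. Any $Vx$ fixed positions all fall in $S\cup T$ with probability at most $\sigma^{Vx}$. So the expected number of violations obeys the bound.

Now fill the positions in order, never increasing the conditional expectation. To compute it, fix a pair and $x$ groups. Their conditional probability of being a violation is zero if a filled position in them holds a free user. Otherwise it is a ratio of falling factorials, determined by the number of their unfilled positions. At most one group is partly filled, so the sum over all choices of $x$ groups has $O(x)$ distinct terms, with binomial multiplicities. ∎

Return to base $1/\sigma$, and put $p=\log P$ and $\kappa=\log K$. Define
$$z=\sqrt{\max\{p-\kappa,0\}},\qquad x=\max\{1,\lceil z\rceil\},\qquad V=\lceil\min\{p,\kappa\}+z+2\log p\rceil.$$
Then $2\le V\le p^2$ and $V=O(K^{1/4})$, so $U_0\ge\max\{V,6\}$. Checking the cases $p\le\kappa$ and $p>\kappa$ separately gives
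$$Vx\ge p+(x-1)\kappa+\log V.$$
Lemma 4 therefore provides groups with at most $U_0PK^{x-1}\sigma^{Vx}\le U_0/V$ violations.

Dissolve one group from each violation. At least $U_0/2\ge3$ groups remain, and at most $U_0+V\le2U_0$ users are unassigned. Distribute them so that each remaining group receives at most four.

Adding users to a group cannot bring it inside $S\cup T$. Hence no pair contains $x$ clusters, and (5) gives
$$R^{\rm opt}-t\le(V+4)+(x-1)=\Phi+O(\ln\ln P).$$
This completes the proof of Theorem 1. ∎

## V. Proof of Theorem 2

Let $G$ be a hypergraph on an $n$-element set $\mathcal H$. Assume that it has at least one edge and that each edge has between $2$ and $h$ vertices. Write $\alpha(G)$ for the largest size of a vertex set containing no edge. An $s$-*coloring* is a coloring of the vertices with no monochromatic edge.

For $s\ge2$, define a policy $\Pi(G,s)$ as follows:

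- The users are $\mathcal H$ and a set $\mathcal E$ of $s$ further users.
- The only maximal security set is $\mathcal E$.
- The colluding sets are the subsets of $\mathcal H\setminus e$, where $e$ ranges over the edges.

### A. Proof of Example 2

**Example 2.** Let $\mathcal E=\{1,2\}$. Let $G$ consist of disjoint edges $\{a_j,b_j\}$, $j\in[\nu]$, and an isolated vertex $o$. Thus $K=2\nu+3$.

Use the clusters $\{1,a_1,\dots,a_\nu\}$, $\{2,b_1,\dots,b_\nu\}$ and $\{o\}$. Each server receives a broadcast that contains a protected input and the input of a free user. The keys $Z_1=-Z_2$, uniform, with all other keys zero, are secure and give rate $1$. This is the scheme of Lemma 3 with $\mathcal D=\mathcal E$ and $\beta=0$.

Now move user 2 to the first cluster. Both protected users become exposed singletons at server 1. Lemma 1 gives $H(Z_e\mid Z_{\mathcal H\setminus e})\ge L$ for every edge $e$. By the chain rule, the key rate is at least $\nu=(K-3)/2$.

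### B. General Proof of Theorem 2

*Part 1.* In the stated association, each server has at most $2\lceil\sqrt K\rceil-1\le2\sqrt K+1$ blocks. Combine (4) with $R^{\rm opt}\ge t$.

The remaining parts rest on the following lemma.

**Lemma 5.** *Consider the policy $\Pi(G,s)$.*

1. *Suppose that $G$ has an $s$-coloring, and that $s\ge3$ or $G$ has an isolated vertex. Then some association with $\max\{s,3\}$ servers has $R(\mathcal A)\le s-1$.*
2. *From any association one can compute in polynomial time an integer $\nu(\mathcal A)$ with*
$$R(\mathcal A)\ge\nu(\mathcal A)\ge\frac{n-(s+1)\alpha(G)}{h}.$$

*Proof.* For part 1, let cluster $j$ consist of color class $j$ and the $j$th protected user. If $s=2$, move an isolated vertex to a third cluster.

In any triple $(k,S,T)$, the free users include an edge. This edge meets two of the first $s$ clusters, and one of these is not $\mathcal K_k$. That cluster is not exposed, so its protected user lies in $D(\tau)$. Each exposed block contains a protected user, so $r(\tau)\le s-1$. Apply Lemma 3 with $\mathcal D=\mathcal E$ and $\beta=0$.

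For part 2, call a cluster *marked* if it meets $\mathcal E$. Divide $\mathcal H$ into at most $s+1$ classes: one for each marked cluster, and one for all remaining vertices.

Let $e$ be an edge inside one class. If the class belongs to a marked cluster, let $k$ be its server. Otherwise choose any $k$. In the triple $(k,\mathcal E,\mathcal H\setminus e)$, every protected user lies in an exposed block. By Lemma 1,
$$H(Z_e\mid Z_{\mathcal H\setminus e})\ge L.\tag{6}$$

In each class, greedily choose a maximal family of disjoint edges. Let $\nu(\mathcal A)$ be the total number chosen. Each class has at most $\alpha(G)$ uncovered vertices, which proves the second inequality. The chain rule and (6) give $H(Z_{\mathcal H})\ge\nu(\mathcal A)L$, which proves the first. ∎

We use three published results.

- **(F1)** [10]. For some $\delta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every assignment of three colors leaves at least a $\delta$ fraction of the edges monochromatic.
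- **(F2)** [15]. If a two-prover one-round game has value at most $1-\delta/2$, its $\ell$-fold parallel repetition has value at most $2^{-\gamma\ell}$. Here $\gamma>0$ depends only on $\delta$ and the sizes of the answer alphabets.
- **(F3)** [16]; see also [17]. For every $\delta>0$, it is NP-hard to distinguish 2-colorable 4-uniform hypergraphs on $n$ vertices from those with $\alpha(G)<\delta n$.

*The repeated coloring game.* Given a graph $(V_0,E_0)$ from (F1), put $\mathcal L=E_0^\ell$ and $\mathcal R=V_0^\ell$. Join $a\in\mathcal L$ to $b\in\mathcal R$ if $b_j\in a_j$ for every $j$. This graph is biregular, with right degree $5^\ell$.

A label of $a$ properly 3-colors each of its $\ell$ edges, so $a$ has $6^\ell$ labels. A label of $b$ is an element of $[3]^\ell$. Let $\pi_{ab}$ restrict a label of $a$ to the vertices of $b$. A labeling satisfies the edge $(a,b)$ if its two labels agree under $\pi_{ab}$. The two cases of (F1) give the following.

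- **Yes case.** There are $6^\ell$ labelings that satisfy all edges and together give each $a$ each of its labels exactly once. They arise from one proper coloring by permuting the colors independently in each coordinate.
- **No case.** Every labeling satisfies at most a $2^{-\gamma\ell}$ fraction of the edges. Indeed, the value for $\ell=1$ is at most $1-\delta/2$, and (F2) applies.

*Part 2.* Fix $\ell$ with $2^{-\gamma\ell}\le\varepsilon/2$, and put $s=6^\ell$. Let $G$ have a vertex $(a,b,\lambda)$ for each edge $(a,b)$ of the game and each label $\lambda$ of $a$. Join two vertices if they give different labels to the same element of $\mathcal L\cup\mathcal R$, where $b$ receives $\pi_{ab}(\lambda)$. The game has $n/s$ edges, where $n$ is the number of vertices of $G$.

In the yes case, the $s$ labelings partition $G$ into independent sets. Lemma 5 gives $R^{\rm opt}\le s-1$.

In the no case, an independent set defines a partial labeling that satisfies one game edge per vertex of the set. Thus $\alpha(G)\le2^{-\gamma\ell}n/s$. Lemma 5 with $h=2$ gives, for every association,
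$$R(\mathcal A)\ge\nu(\mathcal A)\ge(1-\varepsilon)n/2\ge(1/2-\varepsilon)K.$$
The last step holds for large $n$, which we can ensure by taking disjoint copies of $G$.

For the algorithmic statement, run this reduction with $\varepsilon/2$ and compute $\nu(\mathcal A)$ for the returned association. In the yes case it is at most $s+(1/2-\varepsilon)K$. In the no case it is at least $(1/2-\varepsilon/2)K$. For large $K$, this decides the instance.

*Part 3.* Take $G$ from (F3) with $\delta=\varepsilon$, take enough disjoint copies, and add an isolated vertex. Apply Lemma 5 with $s=2$ and $h=4$.

In the yes case, a three-server association has rate at most $1$. Its rate is exactly $1$, by Lemma 1 with a protected singleton and $T=\emptyset$. In the no case, $R^{\rm opt}\ge(n-3\varepsilon n-3)/4\ge(1/4-\varepsilon)K$ for large $n$. ∎

**Remark 3.** A recent preprint [18] states that, for every $0<\delta<1/3$, it is NP-hard to distinguish 3-colorable graphs from graphs with $\alpha(G)<\delta n$. Given that result, Lemma 5 yields part 2 with three protected users, and with three servers and key rate at most $2$ in the yes case. None of our theorems depends on [18].

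## VI. Proof of Theorem 3

### A. Achievability Proof

We may assume that $K$ is large, since Lemma 3 with $\mathcal D=\mathcal K$ always gives $R(\mathcal A)\le K$.

Let $c$ be the minimum number of free users of a pair. If $c\ge1$, put $\sigma=1-c/K$ and define
$$x=\big\lfloor\sqrt{\log_{1/\sigma}P}\big\rfloor+1,\qquad V=\lceil\log_{1/\sigma}K\rceil+x.$$

Suppose that $c\ge1$ and $V+x\le2\sqrt K$. Since $PK^x\sigma^{Vx}<1$, Lemma 4 finds groups with no violation. Output these groups, with any leftover users as one more cluster. By (5), $R(\mathcal A)\le t+V+x$.

Otherwise, output the balanced association of Theorem 2. By (4), it has $R(\mathcal A)\le t+2\sqrt K+1$.

In either case $R(\mathcal A)\le t+2\sqrt K+1$. When $c\ge1$, the inequality $\ln(1/\sigma)\ge c/K$ also gives
$$R(\mathcal A)\le t+\frac Kc\ln K+2\sqrt{\frac Kc\ln P}+4.\tag{7}$$

We next bound $\rho=R^{\rm opt}+1$ from below. Choose disjoint $S\in\mathcal S$ and $T\in\mathcal T$ with exactly $c'=\max\{c,1\}$ free users. In an optimal association, let $\mathcal K_k$ contain the most users of $S$, say $v$. Let $y$ other clusters be exposed. Lemma 1 gives
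$$|T|+v+y+1\le\rho.$$
Every cluster that meets $S$ is $\mathcal K_k$, is exposed, or contains a free user. Thus $|S|\le v(1+y+c')$, and
$$K=|S|+|T|+c'\le(v+1)c'+v(1+y)+|T|\le\rho c'+\rho^2.\tag{8}$$

Recall that $t+1\le\rho$. If $\rho\ge2\sqrt K/\ln K$, then
$$R(\mathcal A)+1\le t+2\sqrt K+2\le\rho(\ln K+2).$$
Otherwise, (8) gives $c'\ge K(1-4/\ln^2K)/\rho>1$. Hence $c=c'$ and $K/c\le\rho(1+O(1/\ln^2K))$. Substituting in (7) proves part 1. ∎

### B. Converse Proof

We may assume $\varepsilon<1$. Choose an integer $h\ge2$ and $\eta>0$ with
$$(1-\varepsilon)(1+\eta)\frac h{h-1}<1.$$
Take a graph from (F1) with a large number $n$ of vertices. Form the repeated coloring game, with parameters
$$\ell=\lceil(5/\gamma)\log_2\ln n\rceil,\qquad\xi=\lceil\ln^2n\rceil,\qquad w=\lfloor(1+\eta)h\xi\rfloor.$$

#### 1) A Partition System

We construct a family $\Psi$ of maps $\psi:[3]^\ell\to[h]$ with the following property. For every partial map $f$ defined on at most $w$ labels, some $\psi\in\Psi$ differs from $f$ at every point of the domain of $f$.

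A random $\psi$ works for a given $f$ with probability at least $(1-1/h)^w$. There are at most $(1+h3^\ell)^w$ partial maps. By conditional expectations, we can repeatedly choose a $\psi$ that works for at least a $(1-1/h)^w$ fraction of those remaining. This takes time $\exp(O(w\ell))$ and gives
$$\ln|\Psi|\le\frac{w}{h-1}+o(\xi).$$

#### 2) The Policy

The *types* are the pairs $(a,\lambda)$, where $a\in\mathcal L$ and $\lambda$ is a label of $a$. For each $b\in\mathcal R$, each tuple $(a_1,\dots,a_h)$ of neighbors of $b$, and each $\psi\in\Psi$, define a *test*
$$\{(a_j,\lambda):j\in[h],\ \psi(\pi_{a_jb}(\lambda))=j\}.$$
Each test is nonempty, because every $\pi_{ab}$ is onto. There are $N=|\mathcal R|\,5^{\ell h}|\Psi|$ tests, counted with multiplicity.

Put $m=\xi|\mathcal L|$, and create $Nm^2$ users of each type. For each test, the users whose types lie outside it form a security set. Add all singletons as security sets, and allow no collusion.

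This policy is fully protected and has $P\le N+K\le2K$. It is built in quasi-polynomial time. Since $\ln|\mathcal L|$ and $\ln|\mathcal R|$ are $O(\ell\ln n)=o(\xi)$,
$$\ln K\le(1+\eta)\frac h{h-1}\,\xi+o(\xi).$$
Thus $(1-\varepsilon)\ln K<\xi$ for large $n$.

#### 3) The Yes Case

Each of the $6^\ell$ satisfying labelings selects $|\mathcal L|$ types, and these selections partition the types. Each selection meets every test: take $j$ to be the value of $\psi$ at the label of $b$.

Partition the users into clusters, each containing one user of every type in one selection. No cluster lies in a security set. Hence $r(\tau)\le|\mathcal L|-1$ for every triple, and (4) gives
$$R^{\rm opt}+1\le|\mathcal L|.$$

#### 4) The No Case

We show that every set $Q$ of at most $m$ types misses some test. Let $Q_a=\{\lambda:(a,\lambda)\in Q\}$. Choose $b$ uniformly, and choose $a_1,\dots,a_h$ independently and uniformly among its neighbors.

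By biregularity, $\mathbb E\sum_j|Q_{a_j}|\le h\xi$. By Markov's inequality, with probability at least $\eta/(1+\eta)$,
$$\sum_j|Q_{a_j}|\le w.\tag{9}$$

Suppose that two of the sets $\pi_{a_jb}(Q_{a_j})$ intersect whenever (9) holds. Then, for two independent neighbors of a random $b$, the following event has probability at least $\eta/((1+\eta)h^2)$: both lists have size at most $w$, and their projections intersect.

Label each $a$ by a random member of $Q_a$, or arbitrarily if $Q_a$ is empty. Label each $b$ by projecting the label of a random neighbor. The expected fraction of satisfied edges is at least
$$\frac{\eta}{(1+\eta)h^2w^2}=\Omega(\ln^{-4}n).$$
This contradicts $2^{-\gamma\ell}\le\ln^{-5}n$.

So, for some $b,a_1,\dots,a_h$, inequality (9) holds and the projected lists are pairwise disjoint. Define $f$ to equal $j$ on the $j$th projected list. Choose $\psi\in\Psi$ differing from $f$ throughout its domain. The corresponding test misses $Q$.

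It follows that every set of at most $m$ users lies in one of the $N$ security sets defined by tests. Lemma 2 gives
$$R^{\rm opt}\ge\xi|\mathcal L|>(1-\varepsilon)|\mathcal L|\ln K.$$

For these policies, Lemma 1 and (4) give $R(\mathcal A)=\max_\tau r(\tau)$, which can be computed from the maximal sets. An algorithm as in part 2 would return an association of rate at most $(1-\varepsilon)|\mathcal L|\ln K$ exactly in the yes case. It would thus decide (F1) in quasi-polynomial time. ∎

## VII. Proof of Security

It remains to prove Lemma 3. Let $\mathbb F$ be a large extension of $\mathbb F_q$, and choose $L$ so that inputs can be identified with elements of $\mathbb F^2$.

**Keys and messages.** Assign a subspace $A_i\subseteq\mathbb F^2$ to each user. For $i\in\mathcal D$, let $A_i=\mathbb F^2$. For the other users, let $A_i=0$ if $\beta=0$, and use pairwise distinct lines if $\beta=1/2$. Define
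$$\Omega=\Big\{z\in\prod_iA_i:\sum_iz_i=0\Big\},\qquad\phi_\tau(z)=\Big(z_T,\ \big(\textstyle\sum_{i\in B}z_i\big)_{B\text{ exposed}}\Big).$$
Let $d$ be twice the bound in Lemma 3. Then $d$ is an integer, and $\dim\phi_\tau(\Omega)\le d$ for every $\tau$.

For each $\tau$, some linear map $\Gamma:\mathbb F^d\to\Omega$ makes $\phi_\tau\Gamma$ onto $\phi_\tau(\Omega)$. This property is certified by a minor, which is a nonzero polynomial of degree at most $d$ in the entries of $\Gamma$. The number of triples does not depend on $\mathbb F$. For large $\mathbb F$, the product of these polynomials is therefore nonzero at some $\Gamma$. Fix such a map.

Take $Z_\Sigma$ uniform on $\mathbb F^d$, and set
$$(Z_i)_i=\Gamma Z_\Sigma,\qquad X_i=W_i+Z_i,\qquad Y_u=\sum_{i\in\mathcal K_u}X_i.$$
The key rate is $d/2$. The block messages of each server add up to $W_\Sigma$, so (1) holds. Moreover, $\phi_\tau(Z_{\mathcal K})$ is uniform on $\phi_\tau(\Omega)$ for every $\tau$.

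Fix a triple and put $\Theta=(W_T,Z_T)$. The messages of blocks inside $T$ are functions of $\Theta$.

**The case $C\ne\emptyset$.** Given a vector $y_B\in\mathbb F^2$ for each exposed block, place $y_B$ at one user of $B\setminus T\subseteq\mathcal D$. By hypothesis, $\sum_{i\in D(\tau)}A_i=\mathbb F^2$, so the total can be cancelled on $D(\tau)$. Hence $(0,y)\in\phi_\tau(\Omega)$ for every $y$.

The exposed key sums are therefore uniform given $Z_T$. So the exposed messages are uniform given $(W_S,\Theta)$.

Every remaining block outside $T$ contains a free user. Its input makes the message of that block uniform given $W_{S\cup T}$ and all keys, independently across such blocks. Thus the messages of all blocks not contained in $T$ are jointly uniform given $(W_S,\Theta)$, and
$$I(O_k;W_S\mid\Theta)=0.$$
Since $O_k$ determines $W_\Sigma$, the chain rule gives (2).

**The case $C=\emptyset$.** Every block not contained in $T$ is exposed. The same placement shows that $(0,y)\in\phi_\tau(\Omega)$ whenever $\sum_By_B=0$. Given all inputs and $Z_T$, the exposed messages are therefore uniform subject to their sum. That sum is a function of $(W_\Sigma,\Theta)$, so (2) holds. ∎

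## VIII. Conclusion

We studied how far the key rate of multi-server secure aggregation can be reduced by choosing the association. For fully protected policies that leave a fixed fraction of the users free, Theorem 1 gives the worst-case optimum up to $O(\ln\ln P)$ when $P\le e^{\sqrt K}$ is large. For arbitrary policies, the saving can be linear in $K$, but unless P = NP no efficient method improves the leading term of the additive guarantee $K/2$. Under full protection with polynomially many maximal pairs, the key rate plus one has approximation threshold $\ln K$, under the assumption of Theorem 3.

Our upper bounds allow any user to join any server, and they leave the number of servers free. The corresponding limits with a prescribed number of servers remain open. So does the approximation threshold when $\ln P$ is of order $\ln^2K$ or larger.
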